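\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Int}{{\bf int}}
\newcommand{\Clo}{{\bf closr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\sem}[1]{\mathcal{M}\llbracket #1\rrbracket}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\ab}[1]{\mathsf{#1}}
\newcommand{\fn}[1]{\mathrm{#1}}
\newcommand{\IO}{\mathit{IOMatch}}
\newcommand{\ite}[3]{{\bf if}\ #1\ {\bf then}\ #2\ {\bf else}\ #3}

\title{Complexity of Solutions to Defunctionalized Horn Clauses over Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pham, Ramsay and Ong \cite{PRO} reduce higher-order constrained Horn clause (HoCHC) problems to first-order problems over a datatype of closures. Their defunctionalization preserves solvability. Since a solver has to write a solution down, one would also like it to send problems with simple solutions to problems with simple solutions. We determine by how much this fails over linear integer arithmetic, for problems without Boolean parameters.

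Call a solution definable if it is given by recursion-free positive terms that quantify over integers only. For every $k\geq 3$ (first-order clauses have order 2), we construct a problem of order $k$ whose least model is a definable solution, and yet \emph{every} solution of its defunctionalization is hard for alternating $(k-1)$-fold exponential time with $(k-3)$-fold exponentially many alternations. The bound is exact: if a problem of order $k$ has a definable solution, its defunctionalization has a solution in this class.

Hence no language of invariants that can be evaluated within a tower of exponentials of fixed height suffices for the defunctionalizations of all problems with definable solutions. From order 4 on, structural recursion on closures with arbitrary first-order steps does not suffice either.
\end{abstract}


\section{Introduction}

\subsection{Background}

A Horn-clause solver usually certifies that a program is safe by exhibiting a solution, that is, an interpretation of the unknown relations that satisfies every clause. It looks for one in a fixed language, such as linear formulas or tree automata. A transformation of clauses can therefore preserve solvability and still defeat the solver, by removing all the solutions that the solver can express.

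Higher-order constrained Horn clauses were introduced by Cathcart Burn et al.~\cite{CBOR}. Pham et al.~\cite{PRO} reduce them to first-order clauses by Reynolds's defunctionalization \cite{Reynolds}, which represents partial applications by elements of a new datatype of closures. They regard this datatype as a weakness of the reduction, and ask how solvers might handle linear arithmetic together with closures more efficiently.

A natural response is to enrich the language of solutions over closures until every solution that could be written down before the reduction has a counterpart after it. We ask how rich that language would have to be. To make the answer independent of syntax, we measure a solution by the complexity of deciding whether it contains a given tuple.

\subsection{Related work}

\paragraph{Closures in Horn clauses}
Bj{\o}rner et al.~\cite{BMR} encode closures by algebraic datatypes and give an example that Z3 could not solve without further transformation. Ong and Wagner \cite{OW} prove a related first-order translation sound and complete. Like that of \cite{PRO}, their theorem concerns the existence of a solution and not its complexity.

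\paragraph{Limits of invariant languages}
Kostyukov et al.~\cite{KMF} compare first-order formulas over datatypes, formulas with size constraints, and tree automata, and prove undefinability results by pumping. Katsura et al.~\cite{KKSS} synthesise catamorphisms to express further solutions. Blass and Gurevich \cite{BG} give a correct first-order program with no decidable invariant. Such a program has no Presburger-definable invariant to begin with, so it does not measure what a reduction loses.

\paragraph{Complexity at higher orders}
Towers of exponentials are familiar from the typed lambda calculus \cite{Statman}, higher-order Datalog \cite{CNR} and higher-order generation of formulas \cite{JM}. These results concern exact evaluation, which for Horn clauses means the least model. They do not bound solutions, which may be coarse over-approximations of the least model. Indeed, making every relation true satisfies all clauses but the goal.

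\paragraph{Techniques}
We take iterated doubling at higher sorts from \cite{Statman}, the arithmetic of large numbers from Fischer and Rabin \cite{FR} and Berman \cite{Berman}, and the view of determinism as preservation of coherence from stable domain theory \cite{Berry}. The terms $\ab{Top}$ and $\ab{Bad}$ below adapt the way \cite{CBOR} expresses refinement types by goal terms. Describing higher-order values through an extra low-order parameter is an idea of relatively complete verification \cite{UTK}. The upper bound combines the valuation extraction of \cite{PRO} with standard techniques for lowering the order of a term \cite{Schwichtenberg} and for eliminating definitions \cite{FeR}.

\subsection{Contributions}

We work over linear integer arithmetic, in the monotone semantics, and without Boolean parameters. The input of defunctionalization is called the source and its output the target. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. For $k\geq 3$, let $\cC_k$ be the class of languages decided by alternating Turing machines in time $\exp_{k-1}(n^{O(1)})$ with $\exp_{k-3}(n^{O(1)})$ alternations. We prove the following.
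\begin{enumerate}
\item Some source of order $k$ has a definable least model that is a solution, while every solution of its target is $\cC_k$-hard (Theorem~\ref{thm:lower}).
\item If a source of order at most $k$ has a definable solution, its target has a solution in $\cC_k$ (Theorem~\ref{thm:upper}).
\end{enumerate}
The first is the main result. Its proof has to force all target solutions to carry out a very long computation, while the least model of the source remains a fixed formula with integer quantifiers. We achieve this by having the source build and check a finite table of the computation. To our knowledge, no complexity lower bound was previously known for all solutions of the target of a definably solvable problem.

\subsection{Outline of this paper}

Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:example} shows the phenomenon on a problem with three equations. Section~\ref{sec:construction} gives the general construction and derives the two bounds from a series of lemmas. Section~\ref{sec:solvers} draws consequences for solvers, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendices~\ref{app:prelim}--\ref{app:bounds}.


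\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone problems}

We follow \cite{PRO}, with the background structure fixed to $(\Z,+,\leq)$. Constraints are quantifier-free linear formulas. Variables have the sorts
\[
\sigma ::= \Int \mid \sigma_1\to\cdots\to\sigma_m\to o \qquad (m\geq 1),
\]
so no variable has the sort $o$ of propositions. The order of $\Int$ is 1, and the order of $\sigma_1\to\cdots\to\sigma_m\to o$ is one more than the largest order of a $\sigma_i$. \emph{Goal terms} are built from variables, linear terms and constraints by application, abstraction, $\land$, $\lor$ and existential quantification over $\Int$. Existential quantifiers over relations can be removed beforehand \cite[Sect.~3.3]{PRO}.

A \emph{problem} $\cP$ consists of a program $P$ and a goal $G$ of sort $o$. The program has one equation $X=P(X)$ for each of finitely many top-level relational variables $X$. In the monotone semantics $\sem{\cdot}$, integers are discretely ordered, $o$ denotes $\{0\leq 1\}$, and arrow sorts denote monotone functions under the pointwise order $\subseteq$. For a valuation $\alpha$ of the top-level variables, put $T_P(\alpha)(X)=\sem{P(X)}(\alpha)$. Then $\alpha$ is a \emph{model} if $T_P(\alpha)\subseteq\alpha$, and a \emph{solution} if in addition $\sem{G}(\alpha)=0$.

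Before defunctionalization, each inner abstraction is replaced by a fresh top-level variable applied to the free variables of the abstraction, and all equations are $\eta$-expanded. Every equation then reads $X=\lambda x_1\ldots x_m.\,B_X$. The \emph{body} $B_X$, like $G$, is built by $\land$, $\lor$ and $\exists$ from constraints and \emph{atoms}, which are applicative terms of sort $o$. The \emph{order} of $\cP$ is the largest order of a top-level variable after this preprocessing.

\subsection{Target problems}

The target $\cP'$ \cite[Sect.~4.2]{PRO} has a new sort $\Clo$. Its elements are the finite trees $(X,t_1,\ldots,t_i)$, where $i$ is less than the arity of $X$, and $t_j$ is an integer or a closure according to the $j$th argument sort of $X$. We write this closure as $X\,t_1\cdots t_i$; it need not be well-sorted as a term. For $A\in\{\Int,\Clo\}$, the target has unknowns $\nm{Apply}_A$ and $\IO_A$, and its clauses say the following.
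\begin{itemize}
\item $\nm{Apply}_A$ contains $\nm{app}_A=\{(c,v,c\,v)\mid v \text{ has sort } A \text{ and } c\,v\text{ is a closure}\}$.
\item For each $X$ of arity $m$, the translation $B_X'$ of $B_X$ implies $\IO_A\ (X\,x_1\cdots x_{m-1})\ x_m$.
\end{itemize}
The translation changes only atoms. It introduces an existentially quantified closure for each partial application in the atom, links these closures by equations and $\nm{Apply}$, and performs the last application with $\IO$. The goal of $\cP'$ is the translation of $G$.

It is convenient to work with ground instances of the source, in the manner of Bezem \cite{Bezem}. A \emph{ground atom} is a well-sorted atom built from top-level variables and integers. Let $S$ be a set of ground atoms, and let $B$ be a body whose parameters have been replaced by integers and well-sorted closures. We write $S\models B$ if $B$ is true when its atoms, with linear terms evaluated, are looked up in $S$. For a closure $c$ whose sort has order 2, put $S(c)=\{\bar z\mid c\,\bar z\in S\}$.

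\begin{definition}
The set $S$ is a \emph{ground solution} of $\cP$ if
\begin{description}
\item[(G1)] for every ground atom $X\,\bar t$, if $S\models B_X[\bar t/\bar x]$ then $X\,\bar t\in S$, and
\item[(G2)] $S\not\models G$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:ground}
\begin{enumerate}
\item[(a)] If $\beta$ is a solution of $\cP'$, then the set $S_\beta$ of ground atoms $c\,v$ with $(c,v)\in\beta(\IO_A)$ for the appropriate $A$ is a ground solution.
\item[(b)] Let $S$ be a ground solution. Interpret $\nm{Apply}_A$ by $\nm{app}_A$, and make $\IO_A\ c\ v$ false exactly when $c\,v$ is a ground atom outside $S$. This is a solution of $\cP'$.
\item[(c)] If $\alpha$ is a solution of $\cP$, then the set $S_\alpha$ of ground atoms true under $\alpha$ is a ground solution.
\end{enumerate}
\end{lemma}

Parts (b) and (c) together are the valuation extraction of \cite{PRO}, with one change. Ill-sorted entries are made true rather than false, so that their clauses hold even when a body ignores an ill-sorted argument.

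\subsection{Definability and complexity}

\begin{definition}
A \emph{positive term} is built like a goal term, except that it may also use universal quantification over $\Int$ and may not mention top-level variables. A valuation $\alpha$ is \emph{definable} if each $\alpha(X)$ is denoted by a closed positive term.
\end{definition}

At order 2 this is definability in Presburger arithmetic. At higher orders it includes, for example, the model displayed in the introduction of \cite{CBOR}.

Closures are written as trees, with integers in binary. A valuation $\beta$ of a target \emph{is in} a complexity class if all its relations are. It is \emph{hard} for the class if $\beta(\IO_{\Int})$ is hard under polynomial-time many-one reductions.

The class $\cC_k$ is closed under these reductions, and
\begin{equation}\label{eq:classes}
(k-1)\text{-EXPTIME}\ \subseteq\ \cC_k\ \subseteq\ (k-1)\text{-EXPSPACE}\ \subseteq\ k\text{-EXPTIME}.
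\end{equation}
It has a complete language, namely the set of triples $(M,x,1^t)$ such that the one-tape alternating machine $M$ accepts $x$ within $\exp_{k-1}(t)$ steps and $\exp_{k-3}(t)$ alternations. We use two published results.
\begin{itemize}
\item Truth of first-order sentences over $(\Z,+,\leq)$ is in $\cC_3$ \cite{Berman}.
\item A relation on $\mathbb{N}$ that a multitape machine decides in linear time, on binary input, is definable by a $\Delta_0$ formula. This is a formula over $(\mathbb{N},0,1,+,\times,\leq)$ whose quantifiers are all bounded by terms \cite[Ch.~V, Sect.~2]{HP}.
\end{itemize}


\section{Hard solutions of an easy problem}\label{sec:example}

This section shows on a concrete example how a goal can force target solutions to be exact. It then explains the obstacle at higher orders and how it will be overcome.

\subsection{Overview}

Fix a deterministic one-tape machine that decides an EXPTIME-complete language in exponential time and has a unique accepting configuration. Represent a configuration by three integers: the state and the two halves of the tape. A step of the machine needs only addition and multiplication or division by constants. It therefore extends to a total function $\nm{step}:\Z^3\to\Z^3$ that fixes halting configurations and whose graph is an existential linear formula $\psi(\bar x,\bar y)$. Consider the problem
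\begin{align*}
\nm{Step} &= \lambda \bar x\,\bar y.\ \psi(\bar x,\bar y)\\
\nm{Twice} &= \lambda f\,\bar x\,\bar y.\ \exists\bar z.\ f\,\bar x\,\bar z\land f\,\bar z\,\bar y\\
\nm{Main} &= \lambda f.\ (\exists\bar x\,\bar y\,\bar z.\ f\,\bar x\,\bar y\land f\,\bar x\,\bar z\land\bar y\neq\bar z)\lor \nm{Main}\,(\nm{Twice}\,f)
\end{align*}
with the goal $\nm{Main}\ \nm{Step}$. Apart from its arity, $\nm{Twice}$ is the running example of \cite{PRO}. The problem asks us to verify that squaring a function repeatedly never produces a many-valued relation.

\begin{proposition}\label{prop:example}
The least model of this problem is $T_P(\bot)$, and it is a definable solution. Every solution of the target is EXPTIME-hard.
\end{proposition}

\begin{proof}
In $T_P(\bot)$, $\nm{Main}\,f$ holds exactly when $f$ is not single-valued. The square of a single-valued relation is single-valued, so a second application of $T_P$ changes nothing. The goal is false because $\nm{step}$ is a function.

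Let $S$ be a ground solution, and put $c_0=\nm{Step}$ and $c_{n+1}=\nm{Twice}\,c_n$. By (G2) and (G1), $\nm{Main}\,c_n\notin S$ for all $n$, and hence $S(c_n)$ is single-valued. By (G1) and induction, $S(c_n)$ contains the graph of the total function $\nm{step}^{2^n}$. It therefore equals this graph. So a single query to $S$ decides whether the machine accepts a given input within $2^n$ steps, and the query has size linear in $n$ and the input length. Lemma~\ref{lem:ground}(a) completes the proof. \qed
\end{proof}

\subsection{Quantifiers over relations}

Versions of $\nm{Twice}$ at higher sorts let a short closure perform a tower of steps. But the invariant needed in the source then becomes a logical relation. An operator must preserve single-valuedness, an operator on operators must preserve that property, and so on. These statements quantify over relations.

We cannot simply admit arbitrary higher-order formulas. The least model is the intersection of all models, so every solvable problem would then have a definable solution, including first-order problems with no decidable one.

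\subsection{Replacing these quantifiers by a table}

Instead, the source will first guess a finite table that records a computation, and check it with a loop. Only then does it build the higher-order closure and compare its output with the table. Relative to a checked table, the logical relation is indexed by integers, and each of its classes has a definable largest element. By monotonicity, it is enough to test an operator on these elements.

The closure whose output is compared does not contain the table. A target solution must therefore be exact on this short closure, because a suitable table exists, however long that table is.


\section{Construction}\label{sec:construction}

Throughout this section, $k\geq 3$ and $h=k-3$.

\subsection{Search programs}

To reach the exact bound, we replace $\nm{step}$ by one unfolding of a recursive program. A \emph{search program} is an equation $f(x_1,\ldots,x_r)=e$ over the integers, where
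\[
e ::= \ell \mid f(\ell_1,\ldots,\ell_r)\mid {\bf let}\ z=e\ {\bf in}\ e\mid \ite{\varphi}{e}{e}\mid \mu z.\,e.
\]
Here $\ell$ ranges over linear terms and $\varphi$ over constraints. The expression $\mu z.\,e$ returns the $z\geq0$ at which $e$ has value 1, provided that $e$ has value 0 at $0,\ldots,z-1$.

We write $\forall z{<}\ell.\,B$ for the goal term $\nm{All}\ (\lambda z.B)\ \ell$, where
\begin{equation}\label{eq:all}
\nm{All}=\lambda q\,n.\ n\leq 0\lor\bigl(q\,(n-1)\land \nm{All}\ q\ (n-1)\bigr).
\end{equation}
In the least model of \eqref{eq:all}, this term says that $B$ holds for $0\leq z<\ell$. Evaluation is then expressed by a goal term $e\Downarrow y$, in which $f$ is a relational variable:
\begin{align*}
\ell\Downarrow y &\ :=\ y=\ell\\
f(\bar\ell)\Downarrow y &\ :=\ f\,\bar\ell\,y\\
({\bf let}\ z=e_1\ {\bf in}\ e_2)\Downarrow y &\ :=\ \exists z.\ e_1\Downarrow z\land e_2\Downarrow y\\
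(\ite{\varphi}{e_1}{e_2})\Downarrow y &\ :=\ (\varphi\land e_1\Downarrow y)\lor(\neg\varphi\land e_2\Downarrow y)\\
(\mu z.\,e_1)\Downarrow y &\ :=\ y\geq 0\land e_1[y/z]\Downarrow 1\land\forall z{<}y.\ e_1\Downarrow 0.
\end{align*}
For $u\subseteq\Z^r\times\Z$, let $\Phi(u)$ be the set of pairs $(\bar x,y)$ that satisfy $e\Downarrow y$ when $f$ denotes $u$ and $\nm{All}$ has its least interpretation. Call $u$ and $u'$ \emph{coherent}, written $u\frown u'$, if $(\bar x,y)\in u$ and $(\bar x,y')\in u'$ imply $y=y'$.

\begin{lemma}\label{lem:phi}
The operator $\Phi$ is monotone, and each element of $\Phi(u)$ lies in $\Phi(v)$ for some finite $v\subseteq u$. If $u\frown u'$, then $\Phi(u)\frown\Phi(u')$.
\end{lemma}

Thus the sets $\Phi^N(\emptyset)$ form an increasing chain of partial functions. The $N$th of them records the calls whose recursion depth is at most $N$.

\begin{lemma}\label{lem:search}
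For each $L\in\cC_k$ there are a search program and a polynomial-time map $w\mapsto(1^n,\bar x)$ such that $\Phi^{\exp_h(n)}(\emptyset)$ contains $(\bar x,1)$ if $w\in L$, and contains $(\bar x,0)$ otherwise.
\end{lemma}

\subsection{The source problem}

Fix a search program $f(\bar x)=e$. We define a problem $\cP(e,h)$.

\subsubsection{Iteration}
Let $\tau_0$ be the sort of relations on $\Z^{r+1}$, and let $\tau_{j+1}=\tau_j\to\tau_j$. Then $\tau_j$ has order $j+2$. The program contains \eqref{eq:all} and the following equations, in which $D_j$ has sort $\tau_j$:
\[
D_0=\lambda\bar x\,y.\ {\tt false},\qquad
D_1=\lambda f\,\bar x\,y.\ e\Downarrow y,\qquad
D_{j+1}=\lambda F\,g.\ F\,(F\,g)\quad(1\leq j\leq h).
\]
For $F$ of sort $\tau_h$, the term $F\,D_{h-1}\cdots D_0$ has sort $\tau_0$. When $h=0$, it stands for $F$.

\subsubsection{Tables}
A table consists of a length $b$ and a relation $s$ on $\Z^{r+4}$. We read $s\,i\,p\,m\,\bar x\,y$ as saying that row $i$ is $(p,m,\bar x,y)$. The intention is that $p=2^i$ and $(\bar x,y)\in\Phi^m(\emptyset)$. The following abbreviations have $s$ and $b$ as further free variables.
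\begin{align*}
\ab{Pow}(i,p) :={}& 0\leq i<b\land\exists m\,\bar x\,y.\ s\,i\,p\,m\,\bar x\,y\\
\ab{Fact}(m,\bar x,y) :={}& \exists i\,p.\ 0\leq i<b\land s\,i\,p\,m\,\bar x\,y\\
\ab{Clash} :={}& \exists i\,\bar v\,\bar v'.\ s\,i\,\bar v\land s\,i\,\bar v'\land\bar v\neq\bar v'\\
\ab{Check} :={}& \forall i{<}b.\ \exists p\,m\,\bar x\,y.\ \Bigl(s\,i\,p\,m\,\bar x\,y\land m<b\\
&\quad\land\bigl((i=0\land p=1)\lor\exists q.\,(\ab{Pow}(i-1,q)\land p=q+q)\bigr)\\
&\quad\land D_1\,(\lambda\bar x'\,y'.\,\ab{Fact}(m-1,\bar x',y'))\ \bar x\ y\Bigr)
\end{align*}

\subsubsection{The logical relation}
By recursion on $j$, we define goal terms $\ab{Top}_j(m)$ of sort $\tau_j$, and $\ab{Bad}_j(m,F)$ of sort $o$ for $F$ of sort $\tau_j$. In the last line, $\bar z$ is a full list of arguments for $\tau_j$.
\begin{align*}
\ab{Bad}_0(m,F) :={}& \exists\bar x\,y\,y'.\ F\,\bar x\,y\land\ab{Fact}(m,\bar x,y')\land y\neq y'\\
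\ab{Top}_0(m) :={}& \lambda\bar x\,y.\ \forall i{<}b.\ \exists p\,m'\,\bar x'\,y'.\\
&\quad s\,i\,p\,m'\,\bar x'\,y'\land(m'\neq m\lor\bar x'\neq\bar x\lor y'=y)\\
\ab{Bad}_{j+1}(m,F) :={}& \exists l\,p.\ 0\leq l<b\land\ab{Pow}(m,p)\land\ab{Bad}_j(l+p,\ F\ \ab{Top}_j(l))\\
\ab{Top}_{j+1}(m) :={}& \lambda g\,\bar z.\ m\geq b\lor\exists p.\ \bigl(\ab{Pow}(m,p)\\
&\quad\land\forall l{<}b.\,(\ab{Bad}_j(l,g)\lor\ab{Top}_j(l+p)\,\bar z)\bigr)
\end{align*}
Two more abbreviations express the failure of the invariant and the comparison with the table:
\begin{align*}
\ab{Fail}(F,n) :={}& \ab{Clash}\lor n<0\lor\ab{Bad}_h(n,F)\\
\ab{Test}(F,n) :={}& \exists n_0\ldots n_h.\ n_0=n\land\textstyle\bigwedge_{j<h}\ab{Pow}(n_j,n_{j+1})\\
&\quad\land\ab{Bad}_0(n_h,\ F\,D_{h-1}\cdots D_0).
\end{align*}

\subsubsection{The main loops}
The remaining equations are
\begin{align*}
\nm{Nil} ={}& \lambda i\,\bar v'.\ {\tt false}\\
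\nm{Put} ={}& \lambda s\,b\,\bar v\,i\,\bar v'.\ (i<b\land s\,i\,\bar v')\lor(i=b\land\bar v'=\bar v)\\
\nm{Climb} ={}& \lambda s\,b\,F\,n.\ \ab{Check}\land\bigl(\ab{Fail}(F,n)\lor\ab{Test}(F,n)\\
&\quad\lor\nm{Climb}\ s\ b\ (D_{h+1}\,F)\ (n+1)\bigr)\\
\nm{Fill} ={}& \lambda s\,b.\ \ab{Clash}\lor\nm{Climb}\ s\ b\ D_h\ 0\lor\exists\bar v.\ \nm{Fill}\ (\nm{Put}\,s\,b\,\bar v)\ (b+1),
\end{align*}
and the goal is $\nm{Fill}\ \nm{Nil}\ 0$. Every bound variable has order at most $h+2$, so every top-level variable, including those created by preprocessing, has order at most $h+3$. Since $D_{h+1}$ attains this bound, $\cP(e,h)$ has order $k$.

\subsection{The least model}

As in Section~\ref{sec:example}, the recursive calls in the main loops add nothing to the meaning of the source.

\begin{lemma}\label{lem:least}
In the least model of $\cP(e,h)$, the variable $\nm{All}$ denotes bounded universal quantification, $\nm{Climb}$ denotes $\lambda s\,b\,F\,n.\ \ab{Check}\land\ab{Fail}(F,n)$, and $\nm{Fill}$ denotes $\lambda s\,b.\ \ab{Clash}$. This model is a definable solution.
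\end{lemma}

\subsection{Complexity of target solutions}

\subsubsection{Upper bound}
A \emph{definition list} is a sequence of definitions $R_i(\bar z_i):=\varphi_i$ for $1\leq i\leq q$. Each $\varphi_i$ is a first-order formula over $(\Z,+,\leq)$ and $R_1,\ldots,R_{i-1}$, and $R_q$ has no arguments. The first lemma is folklore; see \cite{FeR}.

\begin{lemma}\label{lem:sharing}
From a definition list one can compute, in polynomial time, a sentence over $(\Z,+,\leq)$ with the same truth value as $R_q$.
\end{lemma}

\begin{lemma}\label{lem:eval}
Let $\alpha$ be a definable valuation of a problem of order at most $k$. From a ground atom of length $n$ one can compute, in time $\exp_{k-3}(n^{O(1)})$, a definition list whose last symbol is true exactly when the atom is true under $\alpha$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $k\geq3$, and let $\cP$ be a problem of order at most $k$ over linear integer arithmetic, without Boolean parameters. If $\cP$ has a definable solution, then its target has a solution in $\cC_k$.
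\end{theorem}

\begin{proof}
Let $\alpha$ be a definable solution. Lemmas~\ref{lem:eval} and~\ref{lem:sharing} reduce membership in $S_\alpha$ to the truth of a Presburger sentence in time $\exp_{k-3}(n^{O(1)})$. Berman's bound then gives $S_\alpha\in\cC_k$. Now apply Lemma~\ref{lem:ground}(c) and (b). The relations $\nm{app}_A$ and well-sortedness are decidable in polynomial time. \qed
\end{proof}

\subsubsection{Lower bound}
Define closures
\[
c_0=D_h,\qquad c_{n+1}=D_{h+1}\,c_n,\qquad E_n=c_n\,D_{h-1}\cdots D_0.
\]
The closure $E_n$ has sort $\tau_0$ and size $O(n)$. The next two lemmas bound its interpretation from below and from above.

\begin{lemma}\label{lem:below}
If $S$ is a ground solution of $\cP(e,h)$, then $\Phi^{\exp_h(n)}(\emptyset)\subseteq S(E_n)$ for all $n\geq0$.
\end{lemma}

\begin{lemma}\label{lem:above}
If $S$ is a ground solution of $\cP(e,h)$, then $\Phi^{\exp_h(n)}(\emptyset)\frown S(E_n)$ for all $n\geq0$.
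\end{lemma}

\begin{theorem}\label{thm:lower}
For each $k\geq 3$ there is a problem $\cP_k$ of order $k$ over linear integer arithmetic, without Boolean parameters, such that the least model of $\cP_k$ is a definable solution and every solution of the target of $\cP_k$ is $\cC_k$-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:search} to a $\cC_k$-complete language $L$, and let $\cP_k=\cP(e,h)$ for the resulting search program. Lemma~\ref{lem:least} gives the first claim.

Let $\beta$ be a solution of the target, so that $S_\beta$ is a ground solution. Let $w$ be mapped to $(1^n,\bar x)$. If $w\in L$, then $(\bar x,1)\in S_\beta(E_n)$ by Lemma~\ref{lem:below}. If $w\notin L$, then $(\bar x,1)\notin S_\beta(E_n)$ by Lemma~\ref{lem:above}. Hence $w\mapsto(E_n\,\bar x,\ 1)$ is a polynomial-time reduction from $L$ to $\beta(\IO_{\Int})$. \qed
\end{proof}


\section{Consequences for solvers}\label{sec:solvers}

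\subsection{Languages of bounded complexity}

A fixed quantifier-free formula with linear arithmetic, selectors, testers and the size function can be evaluated in polynomial time. This remains true if the formula also uses tree automata and affine catamorphisms. By the time hierarchy theorem, Proposition~\ref{prop:example} already rules out all solutions of this kind. Theorem~\ref{thm:lower} and \eqref{eq:classes} give more.

\begin{corollary}
For each $d\geq1$, the target of $\cP_{d+2}$ is solvable but has no solution in $d$-EXPTIME. In particular, it has no solution in any language whose expressions all denote relations in $d$-EXPTIME.
\end{corollary}

\subsection{Structural recursion}

Call a target valuation a \emph{first-order fold} if, for some $d$, relations $R_c\subseteq\Z^d$ can be attached to the closures $c$ as follows.
\begin{itemize}
\item For $c=X\,t_1\cdots t_i$, the relation $R_c$ is defined from the integers among the $t_j$ and the relations attached to the other $t_j$. The definition is a first-order formula over $(\Z,+,\leq)$ that depends only on $X$ and $i$.
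\item The truth of $\IO_{\Int}\ c\ v$ is given by a fixed first-order formula in $R_c$ and $v$.
\end{itemize}
Tree automata and catamorphisms with Presburger-definable steps give folds in which every $R_c$ is a singleton.

\begin{corollary}
For $k\geq4$, no solution of the target of $\cP_k$ is a first-order fold.
\end{corollary}

\begin{proof}
Under a fold, a query to $\IO_{\Int}$ unfolds into a definition list of polynomial size, so this relation is in $\cC_3$ by Lemma~\ref{lem:sharing}. If the fold were a solution, Theorem~\ref{thm:lower} would give $\cC_4\subseteq\cC_3$. Exponential padding would then give $\cC_5\subseteq\cC_4\subseteq\cC_3$. By \eqref{eq:classes}, 4-EXPTIME would be contained in 3-EXPTIME, contrary to the time hierarchy theorem. \qed
\end{proof}

\subsection{Scope of the lower bound}

The proof of Lemma~\ref{lem:ground}(a) uses only well-sorted closures, and it does not use injectivity or distinctness of the constructors. So the lower bound, read as a bound on evaluating ground terms, survives if $\Clo$ is split into one sort for each source sort, or if the constructors are interpreted in any other algebra.

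The bound concerns solutions of the target itself. It does not apply to solvers that first transform the clauses, for instance by adding arguments as in \cite{BMR}, or that produce a different kind of certificate. Nor do we claim that it explains the particular timeouts reported in \cite{PRO}.


\section{Conclusion}\label{sec:conclusion}

\subsection{Conclusion}

Over linear integer arithmetic and without Boolean parameters, a definable solution at order $k\geq3$ guarantees a target solution in $\cC_k$, and in the worst case every target solution is $\cC_k$-hard. In this sense the valuation extraction of \cite{PRO} is optimal. The loss occurs even when the least model of the source is definable.

\subsection{Future work}

\paragraph{Existential definitions}
The least model of $\cP_k$ uses universal quantifiers, through $\nm{All}$. For solutions definable without them, our best lower bound is the EXPTIME-hardness of Proposition~\ref{prop:example}. We do not know whether the true bound for this class grows with the order.

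\paragraph{Richer certificates}
The example of Section~\ref{sec:example} has a short proof that reasons about two $\IO$ atoms at once. It would be interesting to have lower bounds for certificates that relate any fixed number of atoms.


\appendix

\section{Supplements for the preliminaries}\label{app:prelim}

\begin{proof}[of Lemma~\ref{lem:ground}]
Let $B$ be the goal or a well-sorted closed instance of a body, and let $B'$ be its translation.

(a) We have $\nm{app}_A\subseteq\beta(\nm{Apply}_A)$. So the translation of an atom in $S_\beta$ is true under $\beta$: take the actual partial applications as the witnesses. Since bodies are positive, $S_\beta\models B$ implies that $B'$ is true under $\beta$. The $\IO$ clauses now give (G1), and the falsity of the translated goal gives (G2).

(b) The $\nm{Apply}$ clauses hold, and so does every instance of an $\IO$ clause whose head is not a ground atom, since that head is true. Because $\nm{Apply}_A$ is exactly $\nm{app}_A$, the actual partial applications are the only possible witnesses in the translation of an atom. Hence $B'$ is true if and only if $S\models B$. The remaining instances of clauses follow from (G1), and the translated goal is false by (G2).

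(c) By induction on $B$, we have $S_\alpha\models B$ if and only if $\sem{B}(\alpha)=1$. This gives (G2). If $S_\alpha\models B_X[\bar t/\bar x]$, then $T_P(\alpha)(X)$ holds of the denotations of $\bar t$. So does $\alpha(X)$, which gives (G1). \qed
\end{proof}


\section{Supplements for search programs}\label{app:search}

\subsection{Coherence}

\begin{proof}[of Lemma~\ref{lem:phi}]
The variable $f$ occurs only positively in $e\Downarrow y$, and all universal quantifiers there are bounded. This gives the first two claims.

For the third, let $u\frown u'$. We show by induction on $e$, for all values of the integer variables, that if $e\Downarrow y$ holds for $u$ and $e\Downarrow y'$ holds for $u'$, then $y=y'$. For a linear term this is trivial, and for a call it is the hypothesis $u\frown u'$. In a conditional, both sides take the same branch. In a {\bf let}, the two values of $z$ agree by the inductive hypothesis for $e_1$, and we apply the inductive hypothesis for $e_2$. For $\mu z.\,e_1$, suppose that $y<y'$. At $z=y$, the expression $e_1$ has value 1 for $u$ and value 0 for $u'$, contrary to the inductive hypothesis. The case $y'<y$ is symmetric. \qed
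\end{proof}

\subsection{Arithmetic at small depth}

Several mutually recursive functions can be merged into one search program by adding a tag argument and padding the argument lists. Nested calls are expressed with {\bf let}. A test $[\cdots]$ has value 0 or 1, and tests are closed under Boolean operations by conditionals. They are also closed under bounded quantification, by a search that stops at the bound.

The \emph{depth} of a call is the least $N$ such that its arguments are in the domain of $\Phi^N(\emptyset)$. If the evaluation of a right-hand side terminates and makes only calls of depth at most $N$, then the call itself has depth at most $N+1$.

Put $q_n=2^{2^n}$ and $\Lambda_n=\mathrm{lcm}(1,\ldots,q_n-1)$. The following functions are deterministic versions of formulas of Fischer and Rabin \cite{FR}. The quantifiers on $d$ range over $1\leq d<\fn{sh}(n,1)$.
\begin{align*}
\fn{sh}(n,y) ={}& \ite{n\leq0}{y+y}{\fn{sh}(n-1,\fn{sh}(n-1,y))}\\
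\fn{mul}(n,x,y) ={}& {\bf if}\ n\leq 0\ {\bf then}\ (\ite{x\leq0}{0}{y})\ {\bf else}\\
& {\bf let}\ a=\mu z.\,[\fn{sh}(n-1,z+1)>x]\ {\bf in}\\
& \fn{sh}(n-1,\fn{mul}(n-1,a,y))+\fn{mul}(n-1,x-\fn{sh}(n-1,a),y)\\
\fn{rem}(n,y,d) ={}& y-\fn{mul}(n,d,\ \mu z.\,[\fn{mul}(n,d,z+1)>y])\\
\fn{big}(n) ={}& \mu z.\,[z>0\land\forall d.\ \fn{rem}(n,z,d)=0]\\
\fn{prod}(n,x,y) ={}& \mu z.\,[\forall d.\ \fn{rem}(n,z,d)=\fn{rem}(n,\fn{mul}(n,\fn{rem}(n,x,d),y),d)]
\end{align*}
For non-negative arguments, their values and depths are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
Call & Condition & Value & Depth at most\\\hline
$\fn{sh}(n,y)$ & & $q_ny$ & $n+1$\\
$\fn{mul}(n,x,y)$ & $x<q_n$ & $xy$ & $n+1$\\
$\fn{rem}(n,y,d)$ & $1\leq d<q_n$ & $y\bmod d$ & $n+2$\\
$\fn{big}(n)$ & & $\Lambda_n$ & $n+3$\\
$\fn{prod}(n,x,y)$ & & $xy\bmod\Lambda_n$ & $n+3$
\end{tabular}
\end{center}
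The first two rows follow by induction on $n$ from $q_n=q_{n-1}^2$. In $\fn{mul}$, the number $a$ is the quotient of $x$ by $q_{n-1}$, so both $a$ and the remainder are below $q_{n-1}$. Each later row follows directly from the earlier ones.

We also need the estimates
\begin{equation}\label{eq:lcm}
2^{q_n-2}\leq\Lambda_n\leq 2^{2^nq_n}.
\end{equation}
The upper bound is $q_n^{q_n}$. For the lower bound we use Nair's argument \cite{Nair}. Let $j=q_n/2-1$ and $I=\int_0^1x^j(1-x)^j\,dx$, so that $0<I\leq4^{-j}$. Expanding the integrand writes $I$ as a sum of fractions with denominators at most $2j+1=q_n-1$. So $\Lambda_nI$ is a positive integer, and $\Lambda_n\geq4^j$.

\subsection{Simulation of alternating machines}

\begin{proof}[of Lemma~\ref{lem:search}]
Choose a one-tape alternating machine for $L$ and a constant $c$ with the following property. On input $w$, with $t_0=(|w|+2)^c$, every computation path has at most $T=\exp_{h+2}(t_0)$ steps and at most $\exp_h(t_0)$ alternations. We may assume that the initial state is existential, and that a halting configuration accepts exactly when it is universal. Fix a standard coding of configurations, and of sequences of them, by natural numbers. Reachable configurations and computation paths then have codes of $O(T^2)$ bits.

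Let $\fn{Path}(a,a',\pi)$ say that $\pi$ codes a path of at least one step from $a$ to $a'$ whose only alternation is its last step. Let $\fn{Win}(a)$ say that $a$ is existential and accepting, or universal and rejecting. All paths from a reachable configuration $a$ are finite, so the definition of acceptance gives
\begin{equation}\label{eq:win}
\fn{Win}(a)\iff\exists a'\,\pi.\ \fn{Path}(a,a',\pi)\land\neg\fn{Win}(a').
\end{equation}
The relation $\fn{Path}$ is decidable in linear time, so it has a $\Delta_0$ definition. There is a constant $c_1$ such that evaluating this formula on arguments at most $B$ involves only numbers at most $(B+2)^{c_1}$. Let $\fn{Path}_N$ be the test obtained from the formula by computing each product with $\fn{prod}(N+1,\cdot,\cdot)$. By \eqref{eq:lcm}, $(\Lambda_N+2)^{c_1}<\Lambda_{N+1}$ for all large $N$. For such $N$, the test $\fn{Path}_N$ agrees with $\fn{Path}$ on arguments below $\Lambda_N$. Add the definitions
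\begin{align*}
\fn{win}(i,N,a) ={}& {\bf if}\ i\leq0\ {\bf then}\ 0\ {\bf else}\\
& [\exists a',\pi<\fn{big}(N).\ \fn{Path}_N(a,a',\pi)\land\fn{win}(i-1,N,a')=0]\\
\fn{pow}(t) ={}& \ite{t\leq0}{1}{\fn{pow}(t-1)+\fn{pow}(t-1)}\\
\fn{main}(t,a) ={}& {\bf let}\ N=\fn{pow}^h(t)\ {\bf in}\ \fn{win}(N,N,a),
\end{align*}
where $\fn{pow}^h$ is the $h$-fold composition and $a',\pi$ range over natural numbers. By induction on $i$, the call $\fn{win}(i,N,a)$ has depth at most $i+N+4$. Hence $\fn{main}(t,a)$ has depth at most $2N+5$, where $N=\exp_h(t)$. For $t\geq5$ this is at most $\exp_h(3t)$.

Take $t=t_0+c_2$ for a sufficiently large constant $c_2\geq5$. Then $N\geq\exp_h(t_0)+c_2$, and so $q_N\geq T^{2^{c_2}}$. By \eqref{eq:lcm}, the codes of all reachable configurations and of all paths from them are below $\Lambda_N$. Induction on $i$, using \eqref{eq:win}, shows that $\fn{win}(i,N,a)$ is the truth value of $\fn{Win}(a)$ whenever $a$ is reachable and all paths from $a$ have at most $i$ alternations.

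So if $a_0$ is the initial configuration, $\fn{main}(t,a_0)$ is 1 for $w\in L$ and 0 otherwise. Let $n=3t$, and let $\bar x$ be the tagged argument list of this call. Both $1^n$ and $\bar x$ are computable from $w$ in polynomial time. \qed
\end{proof}


\section{The least model of the source problem}\label{app:least}

Let $\alpha$ interpret $\nm{All}$, $\nm{Climb}$ and $\nm{Fill}$ as stated in Lemma~\ref{lem:least}, and every other top-level variable by its own equation. This is not circular, because the other equations are non-recursive and mention neither $\nm{Climb}$ nor $\nm{Fill}$. In this appendix, terms stand for their denotations under $\alpha$. In particular, $D_1=\Phi$.

\subsection{Valid tables}

Call $(s,b)$ \emph{valid} if $\ab{Check}$ is true and $\ab{Clash}$ is false, and put $u_m=\{(\bar x,y)\mid\ab{Fact}(m,\bar x,y)\}$. In a valid table each index $0\leq i<b$ has exactly one row, and this row passes the checks. It follows that
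\begin{gather}
\ab{Pow}(i,p)\iff 0\leq i<b\ \text{ and }\ p=2^i,\label{eq:pow}\\
u_{m+1}\subseteq\Phi(u_m)\ \text{ for all } m,\qquad u_m=\emptyset\ \text{ for } m\geq b,\label{eq:rows}
\end{gather}
where \eqref{eq:pow} is proved by induction on $i$.

\begin{lemma}\label{lem:top}
Let $(s,b)$ be valid, $j\geq0$ and $m\geq0$, and let $F$ have sort $\tau_j$.
\begin{enumerate}
\item[(a)] $\ab{Bad}_j(m,F)$ is false if and only if $F\subseteq\ab{Top}_j(m)$.
\item[(b)] If $m\geq b$, then $\ab{Top}_j(m)$ is the greatest element of its sort.
\item[(c)] If $j\geq1$ and $m<b$, then $F\subseteq\ab{Top}_j(m)$ if and only if $F\,g\subseteq\ab{Top}_{j-1}(l+2^m)$ for all $l\geq0$ and all $g\subseteq\ab{Top}_{j-1}(l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. Since each index has exactly one row, $\ab{Top}_0(m)$ consists of the pairs $(\bar x,y)$ such that $(\bar x,y')\in u_m$ implies $y'=y$. So for $j=0$ both sides of (a) say that $F\frown u_m$, and (b) follows from \eqref{eq:rows}.

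Let $j\geq1$. If $m\geq b$, then $\ab{Top}_j(m)$ is greatest by its first disjunct, and $\ab{Bad}_j(m,F)$ is false by \eqref{eq:pow}. This proves (b), and (a) for such $m$.

Now let $m<b$. By \eqref{eq:pow} and (a) for $j-1$,
\[
\ab{Top}_j(m)\ g=\bigcap\{\ab{Top}_{j-1}(l+2^m)\mid 0\leq l<b,\ g\subseteq\ab{Top}_{j-1}(l)\}.
\]
By (b) for $j-1$, the restriction $l<b$ can be dropped, which proves (c). Next, by (a) for $j-1$, the formula $\ab{Bad}_j(m,F)$ is false exactly when
\[
F\ \ab{Top}_{j-1}(l)\subseteq\ab{Top}_{j-1}(l+2^m)\qquad\text{for all } 0\leq l<b.
\]
Again the restriction $l<b$ can be dropped. Since $F$ is monotone, the resulting condition is equivalent to the one in (c). This proves (a). \qed
\end{proof}

\begin{lemma}\label{lem:double}
Let $(s,b)$ be valid and $0\leq j\leq h$.
\begin{enumerate}
\item[(a)] If $m\geq0$ and $F\subseteq\ab{Top}_j(m)$, then $D_{j+1}\,F\subseteq\ab{Top}_j(m+1)$.
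\item[(b)] $D_j\subseteq\ab{Top}_j(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j=0$ we have $F\frown u_m$. Lemma~\ref{lem:phi} gives $\Phi(F)\frown\Phi(u_m)$, and \eqref{eq:rows} then gives $\Phi(F)\frown u_{m+1}$.

For $j\geq1$, we may assume $m+1<b$ by Lemma~\ref{lem:top}(b). Let $l\geq0$ and $g\subseteq\ab{Top}_{j-1}(l)$. Two uses of Lemma~\ref{lem:top}(c) for $m$ give $F\,(F\,g)\subseteq\ab{Top}_{j-1}(l+2^{m+1})$. The claim follows from Lemma~\ref{lem:top}(c) for $m+1$.

(b) The relation $D_0$ is empty. For $j\geq1$ and $b\leq0$, use Lemma~\ref{lem:top}(b). For $j\geq1$ and $b>0$, part (a) for $j-1$ is exactly the condition in Lemma~\ref{lem:top}(c) for $F=D_j$ and $m=0$. \qed
\end{proof}

\subsection{Verification of the equations}

\begin{proof}[of Lemma~\ref{lem:least}]
We first show that $\alpha$ is a model. Bounded quantification satisfies \eqref{eq:all}, so only $\nm{Climb}$ and $\nm{Fill}$ need attention. In each case we assume that the left-hand side is false and show that the body is false.

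For $\nm{Climb}$, this is immediate if $\ab{Check}$ is false. Otherwise $\ab{Fail}(F,n)$ is false, so the table is valid, $n\geq0$ and $F\subseteq\ab{Top}_h(n)$. By Lemma~\ref{lem:double}(a), $\ab{Fail}(D_{h+1}F,n+1)$ is false, and hence so is the recursive call. It remains to refute $\ab{Test}(F,n)$. Suppose that $n_0=n$ and that $\ab{Pow}(n_j,n_{j+1})$ holds for all $j<h$. By \eqref{eq:pow}, $0\leq n_j<b$ and $n_{j+1}=2^{n_j}$ for $j<h$. Induction on $j$, using Lemma~\ref{lem:double}(b) and Lemma~\ref{lem:top}(c) with $l=0$, gives
\[
F\,D_{h-1}\cdots D_{h-j}\subseteq\ab{Top}_{h-j}(n_j)\qquad(0\leq j\leq h).
\]
The case $j=h$ shows that $\ab{Bad}_0(n_h,F\,D_{h-1}\cdots D_0)$ is false.

For $\nm{Fill}$, the assumption is that $s$ has no clash. Then $\nm{Put}\,s\,b\,\bar v$ has none either, so the recursive call is false. If $\ab{Check}$ is false, then so is $\nm{Climb}\ s\ b\ D_h\ 0$. If $\ab{Check}$ is true, the table is valid, and this call is false by Lemma~\ref{lem:double}(b).

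Thus $\alpha$ is a model. It is a solution because $\nm{Nil}$ has no clash. It is definable because $\alpha(\nm{All})$ is denoted by $\lambda q\,n.\,\forall z.\,(z<0\lor z\geq n\lor q\,z)$, and all other values are obtained from this one by finitely many substitutions.

Finally, let $\gamma$ be any model. Induction on $n$ in \eqref{eq:all} gives $\alpha(\nm{All})\subseteq\gamma(\nm{All})$. Every other value $\alpha(X)$ is defined from earlier values by $P(X)$, possibly with some disjuncts deleted. By monotonicity, $\alpha(X)\subseteq\gamma(X)$ for each $X$ in turn. So $\alpha$ is the least model. \qed
\end{proof}


\section{Supplements for the complexity bounds}\label{app:bounds}

\subsection{Upper bound}

\begin{proof}[of Lemma~\ref{lem:sharing}]
Name all subformulas, express $\forall$ by $\neg$ and $\exists$, pad the argument lists, and let $R_0$ be false. After these polynomial-time changes, every definition has the form
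\[
R_i(\bar z):=\exists y.\ \theta_i(\bar z,y,v_1,v_2).
\]
Here $\theta_i$ is a constraint, and $v_1,v_2\in\{0,1\}$ stand for the truth values of two atoms $R_{j_1}(\bar\ell_1)$ and $R_{j_2}(\bar\ell_2)$, with $j_1,j_2<i$ and with linear terms in $\bar z,y$ as arguments.

We construct a formula $V_i(j,\bar z,v)$ that defines the graph of a total function. This function sends $(j,\bar z)$ to the truth value of $R_j(\bar z)$ if $1\leq j\leq i$, and to 0 otherwise. Let $V_0$ be $v=0$, and let $V_i$ be
\begin{multline*}
\exists y\,\forall y'\,\exists v_0\,v_1\,v_2\,v_1'\,v_2'.\ \Bigl(\chi\land V_{i-1}(j,\bar z,v_0)\\
\land\bigwedge_{a=1,2}\bigl(V_{i-1}(j_a,\bar\ell_a,v_a)\land V_{i-1}(j_a,\bar\ell_a[y'/y],v_a')\bigr)\Bigr),
\end{multline*}
where $\chi$ is
\begin{multline*}
(j\neq i\land v=v_0)\lor(j=i\land v=1\land\theta_i(\bar z,y,v_1,v_2))\\
\lor(j=i\land v=0\land\neg\theta_i(\bar z,y',v_1',v_2')).
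\end{multline*}
This is correct because $V_{i-1}$ determines the five innermost variables uniquely.

The five conjuncts $V_{i-1}(\bar t_1),\ldots,V_{i-1}(\bar t_5)$ are together equivalent to
\[
\forall\bar t.\ (\bar t=\bar t_1\lor\cdots\lor\bar t=\bar t_5)\Rightarrow V_{i-1}(\bar t).
\]
After this replacement, $V_i$ contains a single copy of $V_{i-1}$, so each step adds only polynomially many symbols. If $R_q$ is the last symbol, the required sentence is $V_q(q,\bar0,1)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:eval}]
We use $\eta$-long terms, given by
\begin{align*}
M &::= \varphi\mid M\land M\mid M\lor M\mid\exists x.M\mid\forall x.M\mid x\,\bar N\mid(\lambda\bar x.M)\,\bar N\\
N &::= \ell\mid\lambda\bar x.M,
\end{align*}
where every $M$ has sort $o$. The order of a redex $(\lambda\bar x.M)\,\bar N$ is the order of the sort of its abstraction. The size $|M|$ counts symbols, with numerals in binary.

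Fix a $\beta$-normal $\eta$-long term for each $\alpha(X)$. Substitute these terms into the given atom and $\eta$-expand its partial applications. Only finitely many sorts occur, so the result has size $O(n)$. Its redexes have order at most $k$.

Suppose that all redexes of $M$ have order at most $d$. Form $M^\circ$ bottom-up, by contracting each redex of order $d$ after its subterms have been processed. A contraction substitutes for all of $\bar x$ at once. The $x_i$ have order below $d$, and so do the redexes that this creates. Hence all redexes of $M^\circ$ have order below $d$. Moreover,
\[
|M[\bar N/\bar x]|\leq|M|\cdot\max_i|N_i|,
\]
so structural induction gives $|M^\circ|\leq2^{|M|}$. The term $M^\circ$ is computable in time $2^{O(|M|)}$. Doing this for $d=k,\ldots,4$ takes time $\exp_{k-3}(n^{O(1)})$, and leaves a closed term whose redexes have order at most 3.

In this term, induction from the root shows that every variable has order at most 2, and that every abstraction in argument position binds only integers. Rename the bound variables apart. Each relational variable $x$ is then bound in a unique redex, where it is matched with an argument $\lambda\bar y.M_x$.

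For each subterm occurrence $M$ of sort $o$, introduce a symbol $R_M$ whose arguments are the integer variables in scope at $M$. Define it as follows.
\begin{itemize}
\item A constraint defines itself. A connective or quantifier is applied to the symbols of the immediate subterms.
\item For $(\lambda\bar x.M')\,\bar N$, take $R_{M'}$ with the integer arguments in $\bar N$ substituted for the corresponding variables in $\bar x$.
\item For $x\,\bar\ell$, take $R_{M_x}(\bar z,\bar\ell)$, where $\bar z$ lists the integer variables in scope at the redex that binds $x$.
\end{itemize}
List these definitions in post-order, visiting the arguments of a redex before its body. Each definition then mentions only earlier symbols. By induction along the list, $R_M$ is the meaning of $M$ when every relational variable in scope denotes its matched argument. The list has size polynomial in the term, and its last symbol has the truth value of the atom. \qed
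\end{proof}

\subsection{Lower bound}

Let $S$ be a ground solution of $\cP(e,h)$. We first record how (G1) acts through the variables created by preprocessing.
\begin{description}
\item[(F1)] Let the closure $d$ replace a closed instance of an abstraction $\lambda\bar z.B$ with integer parameters. If $S\models B$ for some value of $\bar z$, then $\bar z\in S(d)$.
\item[(F2)] If $S\models B$ for each $0\leq z<n$, then $S\models\forall z{<}n.\,B$.
\item[(F3)] For every closure $c$ of sort $\tau_0$, we have $\Phi(S(c))\subseteq S(D_1\,c)$.
\end{description}
Fact (F1) is (G1) for the variable that replaces the abstraction. Fact (F2) follows from (F1) and (G1) for $\nm{All}$, by induction on $n$. For (F3), induction on $e$, using (F2), shows that if $e\Downarrow y$ is true when $f$ denotes $S(c)$, then $S\models(e\Downarrow y)[c/f]$. We then apply (G1) for $D_1$.

\begin{proof}[of Lemma~\ref{lem:below}]
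For $m\geq0$, define sets $K_j(m)$ of closures of sort $\tau_j$ by
\begin{align*}
K_0(m)&=\{c\mid\Phi^m(\emptyset)\subseteq S(c)\},\\
K_{j+1}(m)&=\{c\mid c\,d\in K_j(l+2^m)\text{ for all } l\geq0\text{ and } d\in K_j(l)\}.
\end{align*}
Write $c\preceq c'$ if $c\,\bar t\in S$ implies $c'\,\bar t\in S$ for all full argument lists $\bar t$. Since $c\preceq c'$ implies $c\,d\preceq c'\,d$, induction on $j$ shows that each $K_j(m)$ is upward closed under $\preceq$.

We claim that $D_j\in K_j(0)$ for $0\leq j\leq h+1$. This is trivial for $D_0$, and follows from (F3) and the monotonicity of $\Phi$ for $D_1$. Let $1\leq j\leq h$, $c\in K_j(m)$ and $d\in K_{j-1}(l)$. Then $c\,(c\,d)\in K_{j-1}(l+2^{m+1})$, and (G1) gives $c\,(c\,d)\preceq D_{j+1}\,c\,d$. So $D_{j+1}\,c\in K_j(m+1)$, which proves that $D_{j+1}\in K_{j+1}(0)$.

It follows by induction on $n$ that $c_n\in K_h(n)$. Applying $c_n$ to $D_{h-1},\ldots,D_0$ in turn gives $E_n\in K_0(\exp_h(n))$. \qed
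\end{proof}

\begin{proof}[of Lemma~\ref{lem:above}]
Let $N=\exp_h(n)$ and $(\bar x,y_0)\in\Phi^N(\emptyset)$, so that $N\geq1$. Put $u_N=\{(\bar x,y_0)\}$. By Lemma~\ref{lem:phi}, for $m=N,\ldots,1$ we can choose a finite set $u_{m-1}\subseteq\Phi^{m-1}(\emptyset)$ with $u_m\subseteq\Phi(u_{m-1})$. In particular, $u_0=\emptyset$.

List all triples $(m,\bar x',y')$ with $(\bar x',y')\in u_m$, repeating one of them until the length $b$ of the list exceeds $N$. For $0\leq i<b$, let $\bar v_i$ be $2^i$ followed by the $i$th triple. Define closures $s_0=\nm{Nil}$ and $s_{i+1}=\nm{Put}\ s_i\ i\ \bar v_i$. By (G1), $S(s_b)$ contains $(i,\bar v_i)$ for every $i<b$.

Read the abbreviations with $s=s_b$. Then $S\models\ab{Pow}(i,2^i)$ for $0\leq i<b$, and $S\models\ab{Fact}(m,\bar x',y')$ for $(\bar x',y')\in u_m$. Consider a row with entry $m$, and let $d$ be the closure that $\ab{Check}$ passes to $D_1$ for this row. By (F1), $u_{m-1}\subseteq S(d)$, so by (F3), $u_m\subseteq S(D_1\,d)$. Also $m\leq N<b$. Every row therefore passes its checks in $S$, and (F2) gives $S\models\ab{Check}$.

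By (G2), $\nm{Fill}\ s_0\ 0\notin S$. Using (G1) contrapositively, we obtain $\nm{Fill}\ s_i\ i\notin S$ for all $i\leq b$, and then $\nm{Climb}\ s_b\ b\ c_0\ 0\notin S$. Since $S\models\ab{Check}$, the same reasoning gives $\nm{Climb}\ s_b\ b\ c_i\ i\notin S$ for all $i\geq0$. In particular, $S\not\models\ab{Test}(c_n,n)$.

Take $n_j=\exp_j(n)$ for $0\leq j\leq h$. These numbers are at most $N<b$, so all the $\ab{Pow}$ conjuncts of $\ab{Test}(c_n,n)$ hold in $S$. Hence $S\not\models\ab{Bad}_0(N,E_n)$. Since $S\models\ab{Fact}(N,\bar x,y_0)$, every $y$ with $(\bar x,y)\in S(E_n)$ equals $y_0$. \qed
\end{proof}


\end{document}
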